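# Real Time Quantile Estimation With Finite Memory And Anomalous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real time anomaly detectors such as SCAPA learn the quantiles of the typical distribution in finite memory, from data which contain anomalies. We study the cost of this restriction. The typical data are $n$ i.i.d. draws from a continuous distribution, of which $k$ are altered with knowledge of the sample, where $\sqrt n\le k\le n/\log n$. The offline sample quantile then has rank error $O_P(k/n)$. We prove that every deterministic estimator which stores a fixed number of observations, and only compares them, has rank error at least of order $(k/n)\log n$. An estimator which is given $k$ and stores two observations attains this rate. The best breakdown point in this class at a random sample is of order exactly $1/\log n$. The lower bound on the error extends to recursions which use real arithmetic, for a typical distribution depending on the recursion and on $n$. Finally, $O(n^{2/5})$ anomalies suffice to displace the median estimate used in SCAPA by $n^{1/10}$.

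## 1 Introduction

An anomaly is a departure from a baseline, and the baseline usually has to be estimated from the series being monitored. The offline CAPA method of Fisch, Eckley and Fearnhead (2018) uses the sample median and inter-quartile range for this purpose. Its sequential version, SCAPA (Fisch, Bardwell and Eckley, 2020), must run in finite memory, and uses the stochastic approximation scheme of Tierney (1983) instead. That scheme is preferred to the $P^2$ algorithm of Jain and Chlamtac (1985) on grounds of robustness. However, the theory for SCAPA treats the baseline as known. This leaves open how robust a finite memory estimate of the baseline can be.

Streaming quantiles are well understood at two extremes. When every observation is chosen adversarially, Greenwald and Khanna (2001) achieve rank error $\delta$ by storing $O(\delta^{-1}\log(\delta n))$ observations. Cormode and Veselý (2020) show that this is optimal for deterministic comparison-based methods. Fewer words of memory suffice with private randomisation (Karnin et al., 2016) or on a bounded integer universe (Gupta et al., 2024).

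When the observations arrive in random order, a setting going back to Munro and Paterson (1980), memory is hardly an obstacle. Improving on Guha and McGregor (2009), McGregor and Valiant (2012) come within $n^{1/3+o(1)}$ ranks of the sample median while storing a constant number of observations.

Anomaly detection lies between these extremes, since most of the data are random and a few are not. The worst case lower bounds need control of the whole stream, and the random order guarantees allow no altered values. The remedian of Rousseeuw and Bassett (1990) is designed to resist outliers, but its memory grows with $n$ (see also Labo, 2024). The robust streaming methods of Diakonikolas et al. (2022) assume that the contaminated stream is itself i.i.d., which excludes collective anomalies.

The main contribution of this paper is the optimal rate in the intermediate setting, for deterministic comparison-based estimators. For any fixed number $s\ge2$ of stored observations, and $\sqrt n\le k\le n/\log n$ anomalies, the best rank error is of order $(k/n)\log n$. Finite memory therefore multiplies the effect of the anomalies by $\log n$, even when the typical data are i.i.d. Gaussian. To the best of our knowledge, neither the lower nor the upper bound was previously known.

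Section 2 sets out the model. Section 3 describes an estimator which stores two observations, and Section 4 states the lower and upper bounds. Section 5 examines the estimate used in SCAPA. Proofs are given in the supplementary material.

## 2 Background

Let $y_1,\dots,y_n$ be i.i.d. with a continuous distribution function $F$. We observe a sequence $x_1,\dots,x_n$ which differs from $y$ in at most $k$ places. These may be isolated, as for point anomalies, or contiguous, as for collective anomalies. For an estimator $T$ of the $\alpha$th quantile, the *rank error* is

$$e_k(T,y)=\sup_x|F(T(x))-\alpha|,$$

where the supremum is over all such $x$. The sample quantile has $e_k\le k/n+O_P(n^{-1/2})$.

The *breakdown point* $\varepsilon^*(T,y)$ is the smallest $k/n$ for which $\sup_x|T(x)|=\infty$ (Donoho and Huber, 1983). In both definitions the alterations may depend on the whole of $y$.

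We consider two models of finite memory, both deterministic.

An **$s$-cell procedure** stores at most $s$ past observations. It compares each new observation with those in store. It then decides which to keep, using only the outcomes of the comparisons made so far. There is no limit on its counters or computing time. An *$s$-cell estimator* is such a procedure which reports a stored observation at time $n$.

An **$s$-register estimator** has a state in $Q\times\mathbb R^s$, where $Q$ is a finite set of any size. The state is updated from its previous value and the new observation, and $T$ is a function of the final state. The set $Q$ may depend on $n$, and the maps on $n$ and on time. We require the maps to be definable in an o-minimal expansion of the real field (van den Dries, 1998). This covers every finite formula made of arithmetic, comparisons, roots, exponentials and logarithms (Wilkie, 1996), and so covers Tierney's scheme and $P^2$. Some condition of this kind is needed, as one real number could otherwise encode the entire series.

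## 3 Sequential Quantile Search

We now describe a two-cell estimator, which is given $k\ge2$. By reflection we may take $\alpha\le1/2$.

### 3.1 Approaching The Quantile From Below

The first cell holds a value $L$, initially $-\infty$. The estimator runs in stages with parameters $D=\alpha,\ \tfrac34\alpha,\ (\tfrac34)^2\alpha,\dots$, and aims to begin each stage with

$$\alpha-D\le F(L)\le\alpha. \tag{3.1}$$

Let $g\ge100$ be a large absolute integer constant, and set

$$M=\lceil\log_2k\rceil,\qquad R=20000\,M2^M,\qquad h=\lceil1/D\rceil .$$

We have not tried to optimise the constants. A *unit* consists of $(g+1)h$ consecutive observations, and a stage lasts $2R$ units.

During the first $R$ units, the second cell searches for an observation $x$ with $F(x)-F(L)\in[D/4,D/2]$. During the last $R$ units, we record the proportion of observations which are at most $x$. If it is at most $\alpha-D/8$, then $x$ replaces $L$. If the search finds nothing, $L$ is unchanged.

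We run as many complete stages as fit into $n$ observations and report $L$. If $L$ is still $-\infty$, we report the last observation.

### 3.2 Testing A Candidate

Number the first $R$ units of the stage from one. A *level $0$ block* consists of the last $gh$ observations of a unit. For $1\le i\le M$, a *level $i$ block* consists of units $j2^i+1,\dots,(j+1)2^i$ for some $j$. For a block $I$ and a candidate $x>L$, define

$$\hat z_I(x)=\min\left\{1,\frac{\#\{t\in I:L<x_t\le x\}}{D|I|}\right\},\qquad \gamma_i=\frac{2^{-i/4}+1/M}{100}.$$

The candidate *passes level $i$* on $I$ if $|\hat z_I(x)-3/8|\le\gamma_0+\dots+\gamma_i$.

The search is a sequence of trials, each beginning at the start of a unit.

1. Let $x$ be the smallest value above $L$ among the first $h$ observations of the unit. Test it at level $0$ on the rest of the unit.
2. For $i=1,\dots,M$, test $x$ on the first level $i$ block which begins after the previous test has ended.
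3. If there is no candidate, or as soon as a test fails, begin a new trial with the next unit. If level $M$ is passed, end the search and keep $x$.

It is important that the tolerance widens as the tests become longer. With a fixed tolerance, a candidate on the edge of acceptance could survive for a long time and then be removed by very few anomalies. Here, a candidate fails at level $i\ge1$ only if two consecutive measurements differ by more than $\gamma_i$. Unless the typical data are unusual, this requires anomalies in proportion to the time spent on the candidate.

## 4 Theory

Our main lower bound shows that any interval can be emptied of stored observations by altering a small fraction of the data which fall in it. Throughout this section we assume that

$$1\le s\le\frac{\log n}{7\log\log n}. \tag{4.1}$$

**Proposition 1.** *Let $n$ exceed an absolute constant, and let $J$ be a bounded closed interval with probability $w\ge n^{-3/5}$ under $F$. For any $s$-cell procedure, with probability at least $1-1/n$, one can alter at most*

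$$\frac{75\,s\,wn}{\log n}$$

*observations so that no observation stored at time $n$ lies in $J$.*

**Proof:** See supplementary material.

The proof moves a frontier across $J$, by one small step each time the elapsed time doubles. Past observations are moved ahead of the frontier in a way which preserves every comparison made. While the procedure stores something ahead of the frontier, it has one cell fewer to use behind it, and we recurse. If it stores nothing ahead of the frontier, all of $J$ can be emptied cheaply.

The estimator of Section 3 provides the converse.

**Proposition 2.** *Fix $\alpha\in(0,1)$ and let $\sqrt n\le k\le n$. There is a constant $C_\alpha$ such that, for every continuous $F$, the two-cell estimator of Section 3 satisfies*

$$e_k(T,y)\le C_\alpha\frac{k\log n}{n}$$

*with probability $1-O(n^{-1/2})$.*

Besides its two cells, this estimator needs only a fixed number of counters. The next result shows that its rate cannot be improved with any fixed number of cells. Write $\bar\alpha=\min(\alpha,1-\alpha)$.

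**Proposition 3.** *Fix $\alpha\in(0,1)$. For every continuous $F$, the following hold with probability tending to one.*

*(a) If $\sqrt n\le k\le n/\log n$, then any given $s$-cell estimator has*

$$e_k(T,y)\ge\frac{\bar\alpha}{150\,s}\cdot\frac{k\log n}{n}.$$

*(b) Any given $s$-cell estimator has $\varepsilon^*(T,y)\le75s/\log n$. Conversely, there is a one-cell estimator with $\varepsilon^*(T,y)\ge c/\log n$, for an absolute constant $c>0$.*

**Proof:** See supplementary material.

The bounds match for fixed $s$. We do not know whether the factor $1/s$ in (a) is sharp when $s$ grows.

To see what this means for detection, take $F=N(\mu_0,\sigma_0^2)$ and $\alpha=1/2$. A rank error of $e$ implies $|T-\mu_0|\ge\sqrt{2\pi}\,e\,\sigma_0$. If $T$ is then used as the typical mean, subsequent typical data have exactly the law of a collective anomaly of that size. For fixed $s$, the spurious anomaly can have size of order $\sigma_0(k/n)\log n$, compared with $\sigma_0k/n$ offline.

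One might hope to avoid the logarithm by doing arithmetic on the data. This is impossible for an estimator which, like the sample quantile, is to work for every $F$.

**Proposition 4.** *Fix $\alpha\in(0,1)$ and let $\sqrt n\le k\le n/\log n$. For every $s$-register estimator $T$ there is a continuous $F$, depending on $T$ and $n$, such that with probability $1-O(1/n)$*

$$e_k(T,y)\ge\frac{\bar\alpha}{200\,s}\cdot\frac{k\log n}{n}.$$

*With the same probability, $T$ can be moved outside $[\min_t y_t,\max_t y_t]$ by altering at most $75sn/\log n$ observations.*

**Proof:** See supplementary material.

Proposition 4 makes no claim about arithmetic estimators on Gaussian data. Also, our lower bounds cover randomised methods only when the alterations may depend on the random seed.

## 5 The Estimate Used In SCAPA

We finish by showing that SCAPA's own estimate is much less robust than these limits allow, whatever the typical distribution. Count time from the end of the burn-in period, which supplies a starting value $\xi_0$ and a gain $d_0>0$. With $S_0=0$, the median estimate in Algorithm 1 of Fisch, Bardwell and Eckley (2020) is

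$$\xi_t=\xi_{t-1}-\frac{d_{t-1}}t\left(\mathbb 1\{x_t\le\xi_{t-1}\}-\tfrac12\right),$$

$$S_t=S_{t-1}+\frac{\sqrt t}2\,\mathbb 1\{|\xi_t-x_t|\le t^{-1/2}\},\qquad d_t=\min\{t/S_t,\ d_0t^{1/4}\}.$$

Here $S_t/t$ estimates the density at the median, and $t/0=\infty$.

**Proposition 5.** *Fix $\xi_0$ and $d_0>0$. There is a constant $C$ such that, for all large $n$ and every sequence $y_1,\dots,y_n$, one can alter at most $Cn^{2/5}$ observations, in $O(\log n)$ contiguous runs, so that*

$$\xi_t\ge\xi_0+n^{1/10}\qquad\text{for all }Cn^{2/5}\le t\le n.$$

**Proof:** See supplementary material.

The first run drags the estimate away. The others inflate the density estimate, which makes the gain too small for a recovery. On Gaussian data, the estimated baseline then lies far above every typical observation for almost the whole series. Under the same alterations, the estimator of Section 3 with $k=\lceil\sqrt n\rceil$ has rank error $O_P(n^{-1/2}\log n)$.

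## 6 Supplementary Material

### 6.1 Proof of Proposition 1

We feed $y_1,y_2,\dots$ to the procedure, and occasionally alter past values without changing the outcome of any comparison made so far. New observations are compared with the current values. The run constructed in this way is therefore also the run of the procedure on the final altered sequence.

**Sweeps.** Call an interval *clear* if no stored observation lies in it. Suppose that an interval $A$, closed at its upper end, was clear at time $t_0$, and that observations $1,\dots,t_0$ have not been altered since.

An *upward sweep of $A$ from $t_0$* takes all observations which arrived after $t_0$ and now lie in $A$. It moves them, in the same order, to just above $A$ and below every other current value above $A$. We choose new values which differ from all the $y_t$. A downward sweep is defined in the same way when $A$ is closed at its lower end.

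A sweep changes no comparison. Indeed, a moved observation has been compared only with observations stored at $t_0$ or arriving after $t_0$. Each of these either lies outside $A$ or is moved as well. After the sweep, $A$ is clear.

**Strips and blocks.** Let $K=\lfloor(\log n)/5\rfloor$. Write $J=[c_0,c_K]$, and choose $c_1<\dots<c_{K-1}$ so that $I_j=[c_0,c_j]$ has probability $jw/K$ for $1\le j\le K$. Put $I_0=\emptyset$, and call the sets $I_j\setminus I_{j-1}$ *strips*.

Divide time into $B=\lceil n/b\rceil$ blocks of length $b=\lceil n^{2/3}\rceil$, the last of which may be shorter. Let $u=2bw/K$. By Chernoff's bound, with probability at least

$$1-BK\exp\{-bw/(3K)\}\ge1-1/n,$$

every block has at most $u$ of its original values in each strip. We work on this event, and measure durations in blocks.

**The routine.** For $0\le r\le s$ and $0\le j\le K$ we define a routine $\mathrm{Clear}(r,j)$. It starts at a time $t_0$ at which $I_j$ is clear, alters only observations after $t_0$, and either *finishes* or *quits*.

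If $r=0$ or $j=0$, it reads one block. It finishes if $I_j$ is then clear, and quits otherwise.

If $r,j\ge1$, it goes through steps $i=0,\dots,j-1$, each of which starts with $I_i$ clear. In step $i$, it calls $\mathrm{Clear}(r-1,i)$ repeatedly until at least $2^iK^r$ blocks have passed since $t_0$. It then sweeps the strip $I_{i+1}\setminus I_i$ upward from $t_0$, which makes $I_{i+1}$ clear. After step $j-1$ it finishes.

This is interrupted if one of the calls, begun at time $t_1$ say, quits. There are then two cases.

* If $I_j\setminus I_i$ is clear, the routine sweeps $I_i$ downward from $t_1$ and finishes.
* Otherwise, the routine quits.

We claim the following.

1. If $\mathrm{Clear}(r,j)$ finishes, then $I_j$ is clear. If it quits, then at least $r+1$ stored observations lie in $I_j$.
2. It lasts at most $2^jK^r$ blocks.
3. If it finishes after $\ell$ blocks, it has altered at most $6r\ell u$ observations.

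All three are immediate when $r=0$ or $j=0$. Otherwise we use induction on $r$.

For claim 1, both ways of finishing leave $I_j$ clear. On quitting, there are at least $r$ stored observations in $I_i$ by induction, and at least one in $I_j\setminus I_i$.

For claim 2, every call in step $i$ begins before $2^iK^r$ blocks have passed, and lasts at most $2^iK^{r-1}$ blocks. Hence at most $2^{i+1}K^r$ blocks have passed at any time in step $i$.

For claim 3, we count each observation when it is first altered. At that moment it has its original value, which lies in $J$. There are three contributions.

* The calls which finish alter at most $6(r-1)\ell u$ observations in total.
* The sweep at the end of step $i$ contributes at most $2^{i+1}K^ru$. Every completed step has $2^iK^r\le\ell$, so these sweeps contribute at most $4\ell u$ in total.
* At most one call quits. It does so in a step $i\ge1$, because $I_0$ is always clear, and so $\ell\ge2^{i-1}K^r$. That call and the downward sweep affect only observations which arrived during the call. They contribute at most $2^iK^{r-1}\cdot Ku\le2\ell u$.

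The total is at most $6r\ell u$, as claimed.

**Conclusion.** By claim 1, $\mathrm{Clear}(s,K)$ never quits. Call it repeatedly from time zero. If the data end during a call, sweep $J$ upward from the start of that call. Then $J$ is clear at time $n$. By claims 2 and 3, the number of altered observations is at most

$$(6sB+2^KK^{s+1})u .$$

By (4.1), $2^KK^{s+1}\le n^{(\log2)/5+1/7}\log n$, which is at most $B$ for large $n$. The number altered is therefore at most

$$7sBu\le\frac{14s(n+b)w}K\le\frac{75\,s\,wn}{\log n}$$

for large $n$. ∎

### 6.2 Proof of Proposition 2

We express all values on the scale of $F$, so that the $y_t$ are uniform on $(0,1)$ and initially $L=0$. The stages occupy fixed positions in time. Fix a stage and suppose that (3.1) holds at its start. The events below depend only on $y$, so the argument covers every choice of alterations at once.

**Regular blocks.** Every level $i$ block has $D|I|\ge2^ig$. Put $\theta_i=2^{-i/4}/500$. Call a level $i$ block $I$ *regular* if

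$$\left|\frac{\#\{t\in I:y_t\in A\}}{D|I|}-\frac{|A|}D\right|\le\theta_i\quad\text{for every interval }A\subseteq[\alpha-D,\alpha+D].$$

Let $z(x)=\min\{1,(x-L)/D\}$. If $I$ is regular and contains $k_I$ altered observations, then for all $x>L$,

$$|\hat z_I(x)-z(x)|\le\theta_i+\frac{k_I}{2^ig}. \tag{6.1}$$

To bound the chance of irregularity, apply Bernstein's inequality to the $O(\theta_i^{-2})$ intervals with end points on a grid of mesh at most $D\theta_i/4$. This shows that a level $i$ block is irregular with probability at most

$$p_i=C2^{i/2}\exp(-cg2^{i/2}),$$

for absolute constants $C,c>0$. Fix $g\ge100$ so large that $\sum_ip_i\le10^{-5}$ and $\sum_i(2^ip_i)^{1/2}\le1$.

Let $Z$ be the sum of $2^i$ over all irregular blocks of all levels $i$. The contribution of level $i$ has mean at most $Rp_i$ and variance at most $R2^ip_i$. Thus $Z$ has mean at most $10^{-5}R$ and standard deviation at most $\sqrt R$. By Chebyshev's inequality and a union bound, with probability $1-O(1/R)$,

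$$Z\le10^{-4}R\quad\text{and every level }M\text{ block is regular}. \tag{6.2}$$

**Good units.** Let $a$ be one of the 1001 points $\alpha-jD/1000$, $0\le j\le1000$. Call a unit *good for $a$* if, among its first $h$ original values, the smallest one above $a$ lies in $[a+0.375D,\ a+0.38D]$. This has probability

$$(1-0.375D)^h-(1-0.38D)^h\ge\frac{hD}{200}(1-0.38D)^{h-1}\ge\frac1{400}.$$

Hence, with probability $1-O(1/R)$,

$$\text{for each }a,\text{ at least }R/500\text{ units are good for }a. \tag{6.3}$$

Now take $a$ with $a\le L<a+D/1000$. Suppose that a trial starts in a good unit which is unaltered and whose level $0$ block is regular. Its candidate has $|z(x)-3/8|\le0.005$. Since $0.005+\theta_0<\gamma_0$, it passes level $0$.

**The search succeeds.** Assume (6.2) and (6.3). A trial which gets no further than level $i$ lasts fewer than $2^{i+2}$ units, including time spent waiting for blocks to begin.

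Consider a trial which passes level $i-1$ on $I'$ and fails level $i$ on $I$. If either block is irregular, the duration of the trial is at most eight times that block's contribution to $Z$. If both are regular, then (6.1) and $\theta_{i-1}+\theta_i\le\gamma_i/2$ give

$$\gamma_i<|\hat z_I(x)-\hat z_{I'}(x)|\le\frac{\gamma_i}2+\frac{k_I+k_{I'}}{2^{i-1}g}.$$

It follows that $k_I+k_{I'}\ge2^{i-2}g\gamma_i\ge2^{i-2}/M$. The trial therefore lasts at most $16M(k_I+k_{I'})$ units.

Different trials use disjoint sets of observations. Hence the trials which pass level $0$ and later fail occupy at most $8Z+16Mk$ units in total.

Suppose that no trial passes level $M$. The last trial may be unfinished, and occupies at most $2^{M+2}$ units. Every good unit contains an alteration, or has an irregular level $0$ block, or belongs to a trial which passed level $0$. Consequently,

$$\frac R{500}\le k+Z+(8Z+16Mk)+2^{M+2}\le\frac{9R}{10^4}+21M2^M .$$

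This is false for $R=20000M2^M$, so some candidate $x$ passes level $M$.

Since $\gamma_0+\dots+\gamma_M<0.083$, (6.1) and (6.2) give $|z(x)-3/8|\le0.083+0.002+0.01<1/8$. That is,

$$L+D/4\le x\le L+D/2 . \tag{6.4}$$

**The update.** The second half of the stage contains $N\ge Rg/D$ observations. Alterations change the recorded proportion by at most $k/N\le D/16$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the sampling error is at most $D/16$ for all $x$, except with probability $2\exp(-ND^2/128)$.

As the stage fits into the series, $D\ge R/n$. Hence $ND^2\ge R^2/n\ge M^2k^2/n\ge M^2$. Since $M\ge(\log_2n)/2$, the exceptional probability is $O(1/n)$.

Outside this event, the recorded proportion is within $D/8$ of $x$. So $x$ is accepted only if $x\le\alpha$, and is always accepted if $x\le\alpha-D/4$. If $\alpha-L>3D/4$, then (6.4) shows that $x$ is accepted and that $L$ rises by at least $D/4$. Otherwise $L$ is already within $3D/4$ of $\alpha$. In both cases (3.1) holds for the next stage.

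There are $O(\log n)$ stages and $R\ge M\sqrt n$, so the total failure probability is $O(n^{-1/2})$. The stages up to and including the one with parameter $D$ use at most $12R(g+1)/D$ observations. The first stage which does not fit therefore has $D<12R(g+1)/n=O(k\log n/n)$, and (3.1) gives the result. If no stage fits, the bound is trivial for large enough $C_\alpha$. ∎

### 6.3 Proof of Proposition 3

(a) Let $w=\bar\alpha k\log n/(75sn)$. For large $n$ we have $n^{-3/5}\le w\le\bar\alpha$. Apply Proposition 1 to an interval $J$ whose end points are quantiles of $F$ at levels $\alpha\pm w/2$. At most $k$ alterations give $T\notin J$, and hence $|F(T)-\alpha|\ge w/2$.

(b) Apply Proposition 1 to an interval $J$ of probability at least $1-n^{-2}$. With probability at least $1-1/n$, it contains all the $y_t$. After the alterations $T\notin J$, and every observation outside $J$ is an altered one. Moving these outward, in the same order, changes no comparison and makes $|T|$ arbitrarily large.

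For the converse, run only the search of Section 3.2, with $L=-\infty$, $\alpha=D=1/2$ and $k=\lceil cn/\log n\rceil$. Report the candidate found, or the last observation if there is none. This uses one cell, and fits into $n$ observations if $c$ is small. By (6.4), with probability tending to one, $F(T)\in[1/8,1/4]$ for every choice of $k$ alterations. ∎

### 6.4 Proof of Proposition 4

We use two published facts about o-minimal expansions of the real field.

* The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$, and hence Lebesgue measure zero (van den Dries, 1998).
* For each definable family of subsets of $\mathbb R^s$ there is a constant $C$ such that, for any $N$ members of the family, the points of $\mathbb R^s$ show at most $CN^s$ patterns of membership (Basu, 2010).

The use of Ramsey's theorem below follows Yao (1981) and Moran et al. (1985). The counting step adapts the standard bound on dp-rank by VC density (see Aschenbrenner et al., 2016).

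**Reduction to orderings.** Define $\psi(x_1,\dots,x_{n+1})=\mathbb 1\{T(x_1,\dots,x_n)<x_{n+1}\}$. By the first fact, $\psi$ is locally constant outside a null set. An infinite i.i.d. Gaussian sequence therefore almost surely gives an infinite set such that $\psi$ is locally constant at every tuple of its distinct elements.

Colour each subset of size $n+1$ by the values of $\psi$ on its $(n+1)!$ arrangements. Ramsey's theorem gives an infinite subset $H$ on which $\psi$, for distinct arguments, depends only on their ordering.

**A procedure which computes $\psi$ on $H$.** After $t$ observations, the procedure stores those with indices in a set $P\subseteq\{1,\dots,t\}$. It also knows a function $G$ of the joint ordering of $P$ and the future indices $t+1,\dots,n+1$. We maintain $\psi=G$ for all tuples of distinct elements of $H$ which agree with the comparisons made so far. Initially $P=\emptyset$ and $G=\psi$.

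When an observation arrives, add its index to $P$ and restrict $G$ to the observed ordering of $P$. Call $j\in P$ *needed* if, in some joint ordering, exchanging $j$ with an adjacent future index changes $G$. If $j$ is not needed, then $G$ does not depend on its position, since its possible positions are linked by such exchanges. Discard indices which are not needed, one at a time, until none is left. These decisions depend only on the comparisons made.

We claim that now $|P|\le s$. Fix $N$. Choose sets $W_1,\dots,W_t\subset H$ of $2N+1$ points each, lying in disjoint intervals which are ordered like the first $t$ observations. Leave $n+1$ spare points of $H$ between consecutive sets and at both ends.

For $j\in P$, let $x_j$ be any of the $N$ even-numbered points of $W_j$. For other $j\le t$, fix $x_j\in W_j$. This gives $N^{|P|}$ histories with the same ordering, and hence with the same $P$ and $G$.

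For each $j\in P$, fix an exchange which changes $G$. For each odd-numbered point $v$ of $W_j$, form a continuation by placing the exchanged future index at $v$, and the other future indices at spare points in the prescribed order. The value of $\psi$ on this continuation reveals whether $x_j<v$. These $|P|(N+1)$ continuations therefore distinguish all the histories.

On the other hand, fix the discrete state at time $t$. The register contents for which a given continuation yields $\psi=1$ form a member of one definable family of subsets of $\mathbb R^s$. The second fact gives

$$N^{|P|}\le C\,|Q|\,\{|P|(N+1)\}^s$$

whenever $P\neq\emptyset$, with $C$ independent of $N$. Letting $N\to\infty$ proves the claim. We have thus built an $s$-cell procedure. At time $n$, the value of $\psi$ depends on $x_{n+1}$ only through its position among the stored observations.

**The distribution.** Choose $n^3$ consecutive clusters in $H$, each consisting of a centre with $n+2$ spare points on either side. Let $F$ spread mass $n^{-3}$ uniformly over a short interval around each centre. By local constancy, the intervals can be made so short that they contain no spare point, and that moving centres within them does not change $\psi$ at any tuple of distinct cluster points.

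Write $y_t=F^{-1}(U_t)$ with $U_t$ uniform, so that $y_t$ lies near centre number $\lceil n^3U_t\rceil$. With probability at least $1-1/n$, these numbers are distinct.

Let $0<a<a'<1$ with $a'-a\ge n^{-3/5}$. Apply Proposition 1 to the procedure above, the sample $U$ and $J=[a,a']$. This gives an altered sequence $V$, which we may take to have distinct values in $(0,1)\setminus\{a,a'\}$.

Map $V_1,\dots,V_n,a,a'$ into $H$ in an order-preserving way, sending each value $v$ into cluster $\lceil n^3v\rceil$ and each unaltered $V_t$ to a centre. Let $z,z'$ be the images of $a,a'$. Let $x_t=y_t$ if $V_t$ is unaltered, and let $x_t$ be the image of $V_t$ otherwise.

No stored observation separates $z$ from $z'$, so $\psi(x,z)=\psi(x,z')$. Hence $T(x)<z$ or $T(x)\ge z'$. This implies

$$F(T(x))\le a+n^{-3}\quad\text{or}\quad F(T(x))\ge a'-n^{-3}.$$

Taking $a,a'=\alpha\mp w/2$, with $w$ as in Section 6.3, proves the first statement. For the second, take $a=n^{-3}$ and $a'=1-n^{-3}$. All the $U_t$ lie in $(2n^{-3},1-2n^{-3})$ with probability at least $1-4n^{-2}$, in which case $T(x)$ lies outside the range of $y$. ∎

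### 6.5 Proof of Proposition 5

For any data, the recursion satisfies

$$|\xi_t-\xi_{t-1}|=\frac{d_{t-1}}{2t}\le\frac12\min\{1/S_{t-1},\ d_0t^{-3/4}\}. \tag{6.5}$$

Let $q=\lceil\kappa n^{2/5}\rceil$, where the constant $\kappa$ is chosen below. For $t\le q$, set $x_t=\xi_{t-1}+d_0+2$. Then $S_t$ stays at zero and every step is upward, so

$$\xi_q=\xi_0+(2+o(1))\,d_0q^{1/4}.$$

Put $t_i=2^iq$ for $i\ge0$. For each $t_i<n$, set $x_t=\xi_{t-1}$ at the

$$q_i=\lceil q(t_i/n)^{1/4}\rceil\le q$$

times which follow $t_i$, stopping at $n$ if necessary. There are $O(\log n)$ runs. As $\sum_{j\ge0}2^{-j/4}<6.3$, at most $8q$ observations are altered in total for large $n$.

By (6.5), each of these later observations has $|\xi_t-x_t|\le t^{-1/2}$ once $n$ is large. Hence $S_t\ge q_i\sqrt{t_i}/2$ for $t_{i+1}\le t\le n$. Using (6.5) again, the total movement of the estimate during $(t_{i+1},t_{i+2}]$ is at most

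$$\frac{t_{i+1}}{q_i\sqrt{t_i}}\le\frac{2(nt_i)^{1/4}}q .$$

These bounds sum to at most $13\sqrt n/q$. The movement during $(q,2q]$ is at most $d_0q^{1/4}/2$. Therefore, for all $q\le t\le n$,

$$\xi_t-\xi_0\ge\left(\tfrac32d_0\kappa^{1/4}-\frac{13}\kappa+o(1)\right)n^{1/10}.$$

For a large enough constant $\kappa$, the right hand side exceeds $n^{1/10}$. ∎
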